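# Bézout identities without flatness for the time-varying heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controllable linear ordinary differential system with analytic coefficients is flat outside a discrete set of times. Two stationary rods heated by a common input are flat as soon as their operators satisfy a Bézout identity. We show that this link between controllability and flatness breaks down for the time-varying heat equation. Flatness is understood with respect to all linear differential operators in time, of finite or infinite order, that have analytic coefficients and a symbol of growth order less than 1.

Two or more rods with a common input are flat on *no* time interval if their diffusion lengths are analytic in time and pairwise non-proportional. In particular, a rod heated at an interior point is nowhere flat if that point follows any nonconstant analytic path.

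When the point moves at constant nonzero speed, we nevertheless find a Bézout identity with four terms, valid at all positions. This system is null controllable in any time and becomes flat after adding a dummy input. Its module is stably free, but is free at no time.

## Introduction

### Bézout relations and flatness

A system is *flat* when its trajectories correspond, through differential operators in both directions, to arbitrary functions of time [5]. For a linear system, this means that its module is free. For linear ordinary differential systems, freeness is equivalent to controllability, also with time-varying coefficients [4].

Laroche, Martin and Rouchon [10] extended the method to a rod heated at one end, using the infinite order operator $\cosh(a\partial_t^{1/2})$. Ollivier [13] considers a rod heated at an interior point, that is, two rods sharing their input:
$$u=L_1z_1=L_2z_2 .$$
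With constant coefficients, a Bézout identity for $L_1$ and $L_2$ yields a flat output. He computes one in linear time when the lengths are coprime integers of opposite parity. The algebraic background is Helmer's theorem that finitely generated ideals of entire functions are principal [8]. Woittennek and Mounier [15] treat networks with commensurate lengths.

Ollivier restricts his gluing theorem to stationary systems, and calls for more robust definitions of controllability and flatness for PDE systems. We ask whether the two notions remain tied when the coefficients vary.

### Time-varying systems

There are reasons to expect that they do. A single rod heated at one end stays flat when its parameters vary with time; see Meurer and Kugi [12]. In finite dimension, a Bézout identity may fail to give a flat output, but only at isolated times. The standard example is $x'=tu$ at $t=0$; see Quadrat and Robertz [14].

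A natural time-varying version of Ollivier's problem is to let the heated point move. Mobile point controls for the heat equation have been studied by other methods by Khapalov [9] and by Castro and Zuazua [3].

### Results for the heat equation

Our main result, th. 7, says that rods with pairwise non-proportional analytic diffusion lengths are never flat when they share an input. It covers moving heaters, and fixed heaters with varying diffusivities. Every time is singular, however small the variation.

For uniform motion, this cannot be attributed to a lack of controllability. Th. 10 gives an explicit Bézout identity, a parametrization of all trajectories by two arbitrary functions, and null controls. To our knowledge, this is the first linear single input system shown to satisfy a Bézout identity while being flat on no time interval.

In finite order, one excludes flat outputs by counting degrees. Our replacement for this is th. 18: an operator that is invertible in a cone of high frequencies has a symbol without zeros there. The opposite implication belongs to Aoki's exponential calculus [1, 2]. The obstruction then appears at complex times. A flat parametrization would have a growth exponent $\mu(t)$ satisfying $e^{2\pi i\mu}=e^{-w}$ above the real axis and $e^{2\pi i\mu}=e^{w}$ below it, where $w$ is a Wronskian of the lengths.

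### Plan of the paper

Section 1 defines the operators and flatness. Section 2 states the main theorem and proves the Bézout identity. Section 3 bounds the composition of two polynomial symbols from below. Section 4 applies this to invertible operators, and section 5 proves the main theorem.

## 1. Flatness with operators of infinite order

### 1.1. The ring of operators

Fix a real time $t_0$.

**Definition 1.** — *The set $\mathcal D$ consists of the germs at $t_0$ of operators $P=\sum_{j\ge0}p_j(t)\partial_t^j$ whose symbol $P(t,s)=\sum_jp_j(t)s^j$ is holomorphic on $U\times\mathbf C$ and satisfies*
$$|P(t,s)|\le C\exp(C|s|^\rho).\tag{1}$$
*The complex disc $U$ centred at $t_0$, the constant $C$ and the exponent $\rho<1$ may depend on $P$.*

We may always take $\rho\ge1/2$. Condition (1) amounts to $|p_j|\le C^{j+1}j!^{-1/\rho}$. So $P$ acts on holomorphic germs and on Gevrey functions of order less than $1/\rho$, without increasing supports. Since $\rho<1$, these include the cut-off functions needed for motion planning. The usual parametrizations of the heat equation have $\rho=1/2$.

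We write $P\circ Q$ for the composition and for its symbol, and reserve $PQ$ for the ordinary product of symbols. By Leibniz's rule,
$$P\circ Q=\sum_{j\ge0}\frac1{j!}\,\partial_s^jP\;\partial_t^jQ .\tag{2}$$
On a smaller disc, and for every $R\ge\max(1,|s|)$, Cauchy's inequalities bound the term of index $j$ by $(Cj/R)^je^{CR^\rho}$. Taking $R=j^{1/\rho}$ gives
$$\frac1{j!}\,|\partial_s^jP\,\partial_t^jQ|\le\big(Cj^{1-1/\rho}\big)^j\qquad\text{for } j\ge\max(1,|s|^\rho).\tag{3}$$
Taking $R=\max(1,|s|)$ for the other terms, we see that $\mathcal D$ is a ring.

### 1.2. Gluing systems with a single input

Let $L_1,\dots,L_m\in\mathcal D$, and consider the system
$$u=L_1z_1=\dots=L_mz_m .\tag{4}$$
Its module $M$ is the left $\mathcal D$-module generated by the $z_j$ with the relations $L_1z_1=\dots=L_mz_m$.

**Definition 2.** — *The system (4) is flat at $t_0$ if $M$ is a nonzero free module. A basis of $M$ is a flat output.*

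Since we work with germs, a flat output may have singularities at other times.

**Lemma 3.** — *If $M$ has a nonzero free direct summand, in particular if (4) is flat, there are $P_j,Q_j\in\mathcal D$ such that*
$$L_1\circ P_1=\dots=L_m\circ P_m,\qquad \sum_{j=1}^mQ_j\circ P_j=1.\tag{5}$$

*Proof.* — There are a linear map $\varphi:M\to\mathcal D$ and an element $z=\sum Q_jz_j$ with $\varphi(z)=1$. Take $P_j=\varphi(z_j)$. ∎

## 2. The heat equation for time-varying rods

### 2.1. A rod heated at one end

A *cone* is an open subset of $U\times(\mathbf C\setminus\{0\})$ that is stable under multiplication of $s$ by positive numbers. An estimate holds *at infinity* in a cone if it holds for large $|s|$, uniformly when $(t,s/|s|)$ stays in a compact subset of the cone.

We shall often use the interior estimates for harmonic functions in the following form. If $f$ is holomorphic and $\log|f|=O(|s|^\gamma)$ at infinity in a cone, then $\partial_t\log f$ and $s\partial_s\log f$ satisfy the same estimate.

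**Definition 4.** — *Let $a$ be real analytic and positive near $t_0$. An operator $L\in\mathcal D$ is a rod operator of diffusion length $a$ if, for some disc $U$,*
$$\log|L(t,s)|=\operatorname{Re}\sqrt{a(t)^2s}+O(|s|^{1/4})\tag{6}$$
*at infinity in the cone $\Omega_a=\{(t,s):a(t)^2s\notin(-\infty,0]\}$. The square root is the principal one.*

*Example 5.* — Consider $\partial_t\theta=\partial_x^2\theta$ on $0<x<a(t)$, with an insulated end at $x=0$ of temperature $z(t)$. As in [10],
$$\theta(x,t)=\sum_j\frac{x^{2j}}{(2j)!}z^{(j)}(t),\qquad \theta(a(t),t)=C_az,\qquad C_a:=\sum_j\frac{a(t)^{2j}}{(2j)!}\partial_t^j .$$
The symbol of $C_a$ is $\cosh\sqrt{a^2s}$, so $C_a$ is a rod operator of diffusion length $a$.

A rod of fixed length $l$, with diffusivity $d(t)$ and a lateral heat loss, reduces to $a(t)^2\partial_t\theta+c(t)\theta=\partial_x^2\theta$ on $(0,1)$, where $a=l/\sqrt d$. Its operator is the following one.

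**Proposition 6.** — *If $a>0$ and $c$ are real analytic, then $L=\sum_j(a^2\partial_t+c)^j/(2j)!$ is a rod operator of diffusion length $a$.*

*Proof.* — Fix $t_1$ near $t_0$; all estimates are uniform in $t_1$. Let $\tau$ and $\varphi$ be the primitives of $a^{-2}$ and $ca^{-2}$ that vanish at $t_1$. Then $L=e^{-\varphi}\circ f(\partial_\tau)\circ e^{\varphi}$, where $f(S)=\cosh\sqrt S$.

Put $S=a(t_1)^2s$ and $k=(a^3a')(t_1)$. We have $e^{s(t-t_1)+\varphi}=e^{S\tau}E(\tau)$, with
$$E(\tau)=\exp\big(ks\tau^2+O(|\tau|+|s||\tau|^3)\big),\qquad L(t_1,s)=\sum_j\frac{f^{(j)}(S)\,E^{(j)}(0)}{j!}.$$
Apply Cauchy's inequalities with radius $j|S|^{1/2}$ for $f$, and with radius $N|s|^{-1/2}$ for $E$, where $N$ is a large constant. Use $|f(S+h)|\le\exp(\operatorname{Re}\sqrt S+|h|/|S|^{1/2})$. For large $|s|$, the term of index $j$ is then at most $C2^{-j}e^{\operatorname{Re}\sqrt S}$. Hence $L\in\mathcal D$.

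At infinity in $\Omega_a$, we have $f^{(j)}(S)/f(S)\sim(2\sqrt S)^{-j}$ for each $j$. By dominated convergence, $L(t_1,s)/f(S)$ tends to $\exp(k/(4a(t_1)^2))\neq0$. This gives (6). ∎

### 2.2. Several rods with a common input

Each of these rods is flat by itself, with flat output $z$. The situation changes when they are glued.

**Theorem 7.** — *Let $m\ge2$, and let $L_1,\dots,L_m$ be rod operators whose diffusion lengths are pairwise non-proportional functions of time. Then (5) has no solution in $\mathcal D$. So the system (4) is not flat at $t_0$, and its module has no nonzero free direct summand.*

The proof occupies sections 3 to 5.

**Corollary 8.** — *Consider a rod of length $l$, insulated at both ends, whose temperature is controlled at one interior point during an open time interval $I$. It is flat at no time of $I$ in each of the following cases:*

*i) the diffusivity is 1 and the point follows a nonconstant analytic path $a(t)\in(0,l)$;*

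*ii) the point is fixed and the two parts have positive analytic diffusivities $d_1(t)$, $d_2(t)$ with a nonconstant ratio.*

*Proof.* — In case i) the system is $u=C_az_1=C_bz_2$, where $b=l-a$ and $z_1,z_2$ are the temperatures of the ends. The ratio $a/b$ is nonconstant. In case ii), use prop. 6. ∎

The hypothesis on the ratios cannot be dropped, since the stationary rod with lengths 1 and 2 is flat [13].

### 2.3. A Bézout identity for uniform motion

The algorithm of [13] rests on the formula for a product of hyperbolic cosines. This formula has a noncommutative version. For affine functions $\xi,\eta$ of time, put
$$K_\xi=e^{\xi\xi'/4}C_\xi,\qquad [\xi,\eta]=\tfrac14(\xi\eta'-\xi'\eta).$$
The bracket is a constant, $K_0=1$ and $K_{-\xi}=K_\xi$.

**Lemma 9.** — *In $\mathcal D$, and on Gevrey functions of order less than 2,*
$$2K_\xi\circ K_\eta=e^{[\xi,\eta]}K_{\xi+\eta}+e^{-[\xi,\eta]}K_{\xi-\eta}.\tag{7}$$

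*Proof.* — Given $z$, let $\theta$ be the series of example 5, which is entire in $x$. By Galilean invariance,
$$W(x,t)=e^{\eta'x/2+\eta\eta'/4}\,\theta(x+\eta,t)$$
also solves the heat equation, and $W(0,\cdot)=K_\eta z$. Since $\partial_x^{2j}W=\partial_t^jW$, Taylor's formula gives $2C_\xi K_\eta z=W(\xi,t)+W(-\xi,t)$. Multiplying by $e^{\xi\xi'/4}$ gives (7). ∎

Relation (7) has the form of the product-to-sum formula of Frohman and Gelca for the noncommutative torus [6].

**Theorem 10.** — *In case i) of cor. 8, assume that $a'=v$ is a nonzero constant. Put $b=l-a$ and $w=a'b-ab'=vl$. Then*
$$K_b\circ\big(e^{w}K_b+e^{-w/2}K_{2a+b}\big)-K_a\circ\big(e^{-w}K_a+e^{w/2}K_{a+2b}\big)=\sinh w .\tag{8}$$
*At every time of $I$, we have $M\oplus\mathcal D\simeq\mathcal D^2$, and $M$ is not free. Every initial state in $L^2(0,l)$ can be steered to zero on every interval $[T_0,T_1]\subset I$.*

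*Proof.* — We have $[a,b]=-w/4$. By (7), twice the two terms on the left of (8) are
$$e^w+e^wK_{2b}+K_{2a+2b}+e^{-w}K_{2a}\qquad\text{and}\qquad e^{-w}+e^{-w}K_{2a}+K_{2a+2b}+e^wK_{2b}.$$
This proves (8).

The relation $C_az_1=C_bz_2$ is equivalent to $L_1z_1=L_2z_2$, with $L_1=K_a$ and $L_2=e^{w/4}K_b$. Dividing (8) by $\sinh w$ gives explicit operators $X_1,X_2$ such that $L_1\circ X_1-L_2\circ X_2=1$.

Add a dummy input $g$, subject to no equation, and put $\zeta_j=z_j+X_jg$. The inverse transformation is
$$g=L_1\zeta_1-L_2\zeta_2,\qquad z_j=\zeta_j-X_jg .$$
For arbitrary $\zeta_1,\zeta_2$, it produces a solution of $L_1z_1=L_2z_2$. So $(\zeta_1,\zeta_2)$ is a basis of $M\oplus\mathcal D$. The module $M$ is nonzero, since a constant temperature is a trajectory, and it is not free by th. 7.

To reach zero we use a cut-off, as in [11]. Let $\bar z_1,\bar z_2$ be the end temperatures of the rod left to itself from time $T_0$. They are analytic for $t>T_0$ and satisfy $L_1\bar z_1=L_2\bar z_2$. Take $\zeta_j=\chi\bar z_j$, where $\chi$ is Gevrey of order $3/2$, equal to 1 near $T_0$ and to 0 near $T_1$. Then $g$ vanishes near both times. So the trajectory given by $(z_1,z_2)$ is the free one near $T_0$, and is zero near $T_1$. ∎

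## 3. Composition of polynomial symbols

The terms of (2) may be much larger than $PQ$ and may cancel. We look for points near which both symbols behave like exponentials, so that the sum can be computed. Such points are selected by a maximum principle, in the spirit of the Wiman–Valiron method [7].

From now on $x,y,h$ denote points of $\mathbf C^2$, with coordinates $(t,s)$, and $B(R)$ is the closed ball of radius $R$ centred at 0. Let $r$ be large and $n\le r^2$. We denote by $\mathcal P_n$ the set of functions $p(x)e^{\lambda\cdot x}$, where $p$ is a polynomial of degree at most $n$ and $\lambda\in\mathbf C^2$. In this section, constants are absolute unless a subscript indicates otherwise.

Formula (2) applies $\exp(\partial_s\otimes\partial_t)$ to the two factors, so it makes sense on $\mathcal P_n$. For $\alpha=(\alpha_t,\alpha_s)$ and $\beta=(\beta_t,\beta_s)$, it gives
$$(e^{\alpha\cdot x}f)\circ(e^{\beta\cdot x}g)=e^{\alpha_s\beta_t+(\alpha+\beta)\cdot x}\,\big(f(t,s+\beta_t)\circ g(t+\alpha_s,s)\big).\tag{9}$$

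### 3.1. Regular points

**Definition 11.** — *Let $f,g\in\mathcal P_n$. If $f(x)\neq0$, put*
$$f_x(h)=\frac{f(x+h)}{f(x)}\,e^{-h\cdot\nabla\log f(x)} .$$
*The point $x$ is $\kappa$-regular for $f$ if $f(x)\ne0$ and $|f_x(h)|\le e^{\kappa|h|^2}$ for all $h$.*

*A pair $(x,y)$ is $\kappa$-regular if $x$ is so for $f$ and $y$ for $g$. Its slopes are $\alpha=\nabla\log f(x)$ and $\beta=\nabla\log g(y)$. Its defect is $d=y-x-(\alpha_s,-\beta_t)$. The pair is matched if $d=0$, and its centre is then $X=x-(0,\beta_t)=y-(\alpha_s,0)$.*

Regularity is governed by zeros. Let $e$ be a unit vector, and let $\zeta_j$ be the zeros of $\zeta\mapsto f(x+\zeta e)$. Since $|(1-z)\exp z|\le\exp(|z|^2/2)$,
$$|f_x(\zeta e)|=\prod_j\big|(1-\zeta/\zeta_j)\exp(\zeta/\zeta_j)\big|\le\exp\Big(\frac{|\zeta|^2}2\sum_j|\zeta_j|^{-2}\Big).\tag{10}$$
This lets us pass from an ordinary product to its factors.

**Lemma 12.** — *Let $K\ge1$, $0<R\le\infty$ and $fg(x)\ne0$. Assume that, for some $\lambda\in\mathbf C^2$,*
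$$|fg(x+h)\,e^{\lambda\cdot h}|\le K\,|fg(x)|\,e^{\kappa|h|^2}\qquad\text{for }|h|\le R .$$
*Then $x$ is $C_K(\kappa\log r+nR^{-2})$-regular for $f$ and for $g$.*

*Proof.* — Order by increasing modulus the zeros $\zeta_j$ of $fg$ on a line through $x$. There are at most $2n$ of them. If $3K|\zeta_j|\le R$, Jensen's formula on the circle of that radius gives
$$j\log(3K)\le\log K+9K^2\kappa|\zeta_j|^2,$$
so $|\zeta_j|^{-2}\le9K^2\kappa/j$. Otherwise $|\zeta_j|^{-2}\le9K^2R^{-2}$. Sum over $j$ and use (10). ∎

**Lemma 13.** — *Let $(x,y)$ be a $\kappa$-regular pair, with $\kappa$ small enough.*

*i) If the pair is matched, then $f_x\circ g_y=1+O(\kappa)$ on $B(1)$, and for all $h$*
$$(f\circ g)(X+h)=f(x)g(y)\,e^{-\alpha_s\beta_t}\,e^{(\alpha+\beta)\cdot h}\,(f_x\circ g_y)(h).\tag{11}$$

*ii) If $|d|\le1$ and $|y_1-y|\le1$, there is $x_1$ with $|x_1-x|\le3$ such that $(x_1,y_1)$ is matched and $C\kappa\log r$-regular. The slopes change by $O(\kappa)$, and $f_x(x_1-x)=1+O(\kappa)$.*

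*Proof.* — The function $f_x-1$ vanishes to second order at 0. Schwarz's lemma on $B(\kappa^{-1/2})$ gives $|f_x(h)-1|\le4\kappa|h|^2$ there. The same holds for $g_y$.

i) Formula (11) is (9). On $B(1)$, Cauchy's inequalities with radius $(j/\kappa)^{1/2}$ bound the term of index $j\ge1$ of $f_x\circ g_y$ by $(C\kappa)^j$.

ii) The functions $\log f_x$ and $\log g_y$ are $O(\kappa)$ on $B(3)$, together with their first two derivatives. So the map
$$x_1\longmapsto y_1-\big(\partial_s\log f(x_1),\,-\partial_t\log g(y_1)\big)$$
is a contraction of $x+B(3)$. Its fixed point gives a matched pair. Regularity follows from lemma 12 with $R=\infty$, applied to $f_x\cdot1$ and to $g_y\cdot1$. ∎

### 3.2. A lower bound for the composition

We now assume that $f,g\in\mathcal P_n$ satisfy, for some $\kappa,R>0$,
$$|f(x)|,\,|g(x)|\le e^{\kappa(R^2+|x|^2)}\ \text{ on }\mathbf C^2,\qquad \max_{B(R)}|f|,\ \max_{B(R)}|g|\ge e^{-\kappa R^2}.\tag{12}$$

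**Lemma 14.** — *Under (12), there is $x\in B(CR)$ such that the pair $(x,x)$ is $C\kappa\log r$-regular, its slopes are at most $C\kappa R\log r$, and*
$$|fg(x)|\ge\max_{B(R)}|fg|\ge e^{-C\kappa R^2}.$$

*Proof.* — The function $10\kappa R^2-\log|f|$ is superharmonic and nonnegative on $B(3R)$. It is at most $11\kappa R^2$ at some point of $B(R)$. The ball of radius $2R$ around that point contains $B(R)$. So the mean of $\log|f|$ on $B(R)$ is at least $-C\kappa R^2$. The same holds for $g$, which gives the last inequality.

Let $x_0$ maximize $|fg|$ on $B(R)$. Let $x$ maximize $|fg(x)|e^{-5\kappa|x-x_0|^2}$ on $\mathbf C^2$. By (12), this maximum exists and $x\in B(CR)$. Moreover $|fg(x)|\ge|fg(x_0)|$, so $|f(x)|$ and $|g(x)|$ are at least $e^{-C\kappa R^2}$.

Expanding $|x+h-x_0|^2$, we see that maximality gives the hypothesis of lemma 12 on all of $\mathbf C^2$, with $K=1$ and with $5\kappa$ in place of $\kappa$. This proves regularity.

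Finally,
$$\operatorname{Re}(\alpha\cdot h)=\log|f(x+h)/f(x)|-\log|f_x(h)| .$$
Both logarithms are plurisubharmonic, vanish at 0, and are at most $C\kappa R^2\log r$ on $B(R)$. On each circle of radius $R$ around 0 in a complex line, their absolute values thus have mean at most $2C\kappa R^2\log r$. This bounds $\alpha$, and $\beta$ is treated in the same way. ∎

This pair need not be matched. We correct its defect by repeating the selection on smaller and smaller scales.

**Proposition 15.** — *Fix $\eta>0$. Assume (12) with $\kappa\le r^{-\eta}$ and $1\le R\le r$, and let $r$ be large in terms of $\eta$. Put $G=1+\kappa R\log r$. There is a matched pair that is $\kappa(\log r)^{C_\eta}$-regular, has slopes $O(G)$, and satisfies $x,y,X\in B(C_0R)$, where $C_0\geq1$ is absolute. Moreover*
$$\max_{B(R)}|fg|\le e^{CG^2}\max_{B(C_0R)}|f\circ g| .\tag{13}$$

*Proof.* — Start from the pair of lemma 14. Its slopes and its defect are $O(G)$, and $G\le2R$.

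Suppose that $(x,y)$ is $\kappa'$-regular, with defect $|d|>1$. The functions $f_x(h)$ and $g_y(h-d)$ satisfy (12) with parameters $2\kappa'$ and $|d|$, since they equal 1 at $0$ and at $d$ respectively. Lemma 14 gives a point $h=O(|d|)$. Replace the pair by $(x+h,\,y+h-d)$. The new pair has the following properties:

- it is $C\kappa'\log r$-regular;
- its slopes differ from the old ones by $O(\kappa'|d|\log r)$;
- its defect is $O(\kappa'|d|\log r)$, because the translation has cancelled $d$;
- $\log|f(x)g(y)|$ has decreased by at most $C(|\alpha|+|\beta|)|d|+C\kappa'|d|^2$.

During the first $2/\eta+2$ steps, $\kappa'$ stays below $\kappa(\log r)^{C_\eta}$, so each step multiplies the defect by at most $r^{-\eta/2}$. Within that number of steps we reach $|d|\le1$. Lemma 13 ii), with $y_1=y$, then gives a matched pair.

The defects decrease geometrically. So the total displacement and the slopes are $O(G)$, and $\log|f(x)g(y)|$ has decreased by at most $CG^2$. Formula (11) at $h=0$ now gives (13). ∎

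## 4. Invertible symbols

### 4.1. Localization at high frequency

Fix $\rho\in[1/2,1)$ and let $r$ tend to infinity along a sequence. Put
$$n=\lfloor r^{1+\rho}\rfloor,\qquad \varepsilon=r^{\rho-1},$$
so that $r^{2\rho}=o(n)$ and $n\le\varepsilon r^2$. Statements are meant for large $r$, with constants independent of $r$.

A family $f=(f_r)$ is *moderate* if, for some $\delta>0$, each $f_r$ is holomorphic and bounded by $\exp(Cr^{2\rho})$ on $B(\delta r)$. It is *negligible* if it is bounded by $e^{-cn}$ on such a ball, with $c>0$. We may decrease $\delta$ finitely many times.

A moderate family differs from its Taylor polynomial of degree $n$ by a negligible one. Also, if $N=O(n)$, Cauchy's inequalities give
$$\sum_{j\le N}\frac1{j!}|\partial_s^jf\,\partial_t^jg|\le2\max_{B(\delta r)}|f|\,\max_{B(\delta r)}|g|\qquad\text{on }B(\delta r/2).\tag{14}$$
So the moderate families of polynomials of degree $O(n)$ form a ring for $\circ$, in which the negligible ones form a two-sided ideal. Let $\mathcal A$ be the quotient. Every moderate family defines an element of $\mathcal A$.

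**Lemma 16.** — *Let $t_r$ stay in a compact subset of $U$, and let $|s_r|=r^2$. For symbols satisfying (1) on $U$, the map*
$$P\longmapsto P(t_r+t/r,\ s_r+rs)\in\mathcal A$$
*preserves sums and compositions.*

*Proof.* — These families are moderate, and the change of variables preserves (2). The terms of index $j>n$ have a negligible sum by (3). In the others, (14) lets us replace both symbols by their Taylor polynomials. ∎

An estimate that holds along every such sequence $(t_r,s_r)$ is uniform. So we may use $\mathcal A$ to prove estimates at infinity in a cone.

### 4.2. Invertibility and absence of zeros

Let $1/2\le\gamma\le\rho$. We call $f\in\mathcal A$ *elliptic of exponent $\gamma$* if $\log|f|=O(r^{2\gamma})$ on some ball $B(\delta r)$. In particular, $f$ has no zero there. This does not depend on the representative. On a smaller ball, the first and second derivatives of $\log f$ are $O(r^{2\gamma-1})$ and $O(r^{2\gamma-2})$.

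The next proposition is a version of results of Aoki [1, 2]. We prove it with the bounds that we need.

**Proposition 17.** — *i) If $f$ and $g$ are elliptic of exponent $\gamma$, then on some ball $B(\delta r)$*
$$f\circ g=fg\,\exp\big(\partial_s\log f\;\partial_t\log g+O(r^{6\gamma-4}+\varepsilon)\big).\tag{15}$$
*ii) If $f$ is elliptic of exponent $1/2$, it has a left inverse in $\mathcal A$.*

*Proof.* — i) Take polynomial representatives of degree at most $n$, elliptic on $B(\delta r)$. By (10), every point of $B(\delta r/2)$ is $C\varepsilon$-regular for both. For $X\in B(\delta r/4)$, the equations
$$\alpha_s=\partial_s\log f\big(X+(0,\beta_t)\big),\qquad \beta_t=\partial_t\log g\big(X+(\alpha_s,0)\big)$$
have a solution of size $O(r^{2\gamma-1})$, by contraction. This gives a matched pair with centre $X$. By lemma 13 i),
$$(f\circ g)(X)=f(x)g(y)e^{-\alpha_s\beta_t}(1+O(\varepsilon)).$$
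Expanding $\log f$ and $\log g$ at $X$ gives (15).

ii) The family $g=f^{-1}\exp(\partial_s\log f\,\partial_t\log f)$ is elliptic of exponent $1/2$. By i), $g\circ f=1-q$ in $\mathcal A$, where $q$ is a polynomial of degree at most $n$ that tends to 0 uniformly on some $B(\delta r)$. It remains to invert $1-q$ on the left.

For $p=\sum p_{ij}t^is^j$, put $\|p\|_R=\sum|p_{ij}|R^{i+j}$. With $R=\delta r/8$, we have $\|q\|_{2R}\le1/2$. For $j\le n$,
$$\|(t^ks^j)\circ(t^is^l)\|_R\le R^{i+j+k+l}e^{ij/R^2}\le2^iR^{i+j+k+l}.$$
Hence $\|p\circ q\|_R\le\|p\|_R/2$ whenever $\deg p\le n$.

Let $\Pi$ be the truncation to degree $n$. By contraction, the equation $p=1+\Pi(p\circ q)$ has a solution with $\|p\|_R\le2$. Then $p\circ(1-q)-1=(\Pi-1)(p\circ q)$ is at most $2^{-n}$ on $B(R/2)$, so it is negligible. ∎

The converse is the main step.

**Theorem 18.** — *If $f\circ g=1$ in $\mathcal A$, then $f$ and $g$ are elliptic of exponent $\rho$.*

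*Proof.* — Exchanging $t$ and $s$ reverses compositions, so it suffices to treat $g$. Take polynomial representatives of degree at most $n$. On some $B(\delta r)$, with $\delta\le1$, they are bounded by $\exp(Cr^{2\rho})$ and satisfy $f\circ g=1+O(e^{-cn})$. Put
$$R=\frac{\delta r}{16C_0},\qquad \kappa_1=\varepsilon^{2/3}.$$

**Step 1. One regular pair.** By (14), applied on $B(R)$, the maxima of $|f|$ and $|g|$ on $B(R)$ are at least $\exp(-Cr^{2\rho})$. Since the degrees are at most $n$,
$$|f(x)|,\ |g(x)|\le\exp(Cr^{2\rho})\max\big(1,|x|/(\delta r)\big)^n\qquad\text{on }\mathbf C^2 .$$
So (12) holds with $\kappa=n/R^2=O(\varepsilon)$. Prop. 15 gives a matched $\kappa_1$-regular pair in $B(\delta r/16)$, with slopes $o(r)$.

**Step 2. Regularity improves.** We claim that every matched $\kappa_1$-regular pair with centre in $B(\delta r/2)$ is $C\varepsilon$-regular, with $C$ independent of the pair.

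For $h\in B(1)$, both compositions in (11) equal $1+O(\kappa_1)$. Therefore
$$f(x)g(y)e^{-\alpha_s\beta_t}=1+O(\kappa_1),\qquad \alpha+\beta=O(\kappa_1).$$
Using (11) again, we get $|(f_x\circ g_y)(h)|\le4e^{C\kappa_1|h|}$ on $B(\delta r/2)$.

The functions $f_x$ and $g_y$ satisfy (12) with $\kappa=\kappa_1$ and any radius. Apply (13) to them, for all radii between 1 and $R$. This gives
$$|f_x(h)g_y(h)|\le C\exp\big(C\kappa_1^2|h|^2\log^2r\big)\qquad\text{for }|h|\le R .$$
By lemma 12, the pair is regular with constant $C(\kappa_1^2\log^3r+nR^{-2})=O(\varepsilon)$, as claimed.

**Step 3. Propagation.** Join the point $y$ of step 1 to any point of $B(\delta r/8)$, by at most $r$ moves of length at most 1 along a segment. Before each move, step 2 makes the current pair $C\varepsilon$-regular. Lemma 13 ii) then provides the next matched pair, which is $\kappa_1$-regular because $C\varepsilon\log r\le\kappa_1$.

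Each move changes the slopes by $O(\varepsilon)$, so they remain $o(r)$. The centres thus stay in $B(\delta r/2)$, and the process can continue. It follows that $g$ has no zero in $B(\delta r/8)$.

The harmonic function $\log|g|$ is at most $Cr^{2\rho}$ on that ball, and at least $-Cr^{2\rho}$ at a point of $B(R)$. Harnack's inequality gives $\log|g|=O(r^{2\rho})$ on $B(\delta r/16)$. ∎

As a first consequence, flat outputs are as rigid as in finite dimension.

**Corollary 19.** — *The units of $\mathcal D$ are the analytic functions that do not vanish at $t_0$. So a scalar flat output is unique up to multiplication by such a function.*

*Proof.* — Let $Q\circ P=1$. By lemma 16 and th. 18, neither symbol vanishes for $t$ near $t_0$ and $|s|$ large. The number of their zeros in $s$ is then finite and independent of $t$. Since $\rho<1$, Hadamard's theorem shows that both are polynomials in $s$. Finite orders add under composition, so both orders are zero. ∎

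## 5. The obstruction to flatness

### 5.1. Gluing functions on sectors

We use a classical argument of Cauchy–Heine type.

**Lemma 20.** — *Let finitely many open cones cover $\mathbf C\setminus\{0\}$. In the $j$-th cone, let $G_j$ be holomorphic and $o(|s|)$ at infinity. Assume that $G_j-G_k=O(|s|^\nu)$ at infinity in the intersections, where $0<|\nu|<1$. Then*
$$G_j=\mu+O(|s|^\nu)$$
*for a constant $\mu$ independent of $j$, which may be taken to be $0$ if $\nu>0$. If the hypotheses are locally uniform in a parameter, so is the conclusion.*

*Proof.* — Glue the $G_j$ with a partition of unity in $\arg s$, and multiply by a cut-off that vanishes on a large disc. The resulting function $G$ satisfies $G-G_j=O(|s|^\nu)$ and $\bar\partial G=O(|s|^{\nu-1})$. As $G=o(|s|)$ and $G$ vanishes near 0, the Cauchy–Pompeiu formula gives
$$G(s)=\frac1\pi\int_{\mathbf C}\bar\partial G(\zeta)\Big(\frac1\zeta-\frac1{\zeta-s}\Big)\,dA(\zeta).$$
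If $\nu>0$, this is $O(|s|^\nu)$ by scaling. If $\nu<0$, the two integrals converge separately. The first is a constant and the second is $O(|s|^\nu)$. ∎

### 5.2. Proof of theorem 7

Assume that (5) holds. Choose $\rho\in[1/2,1)$ valid for all the operators, and put $c=(1-\rho)/2\le1/4$.

The lengths $a_j$ are analytic and pairwise non-proportional. After moving $t_0$ slightly and renumbering, we may assume that
$$\frac{a_1'}{a_1}>\dots>\frac{a_m'}{a_m}\quad\text{at }t_0 .$$
Then the function
$$w=\sum_{j<k}(a_j'a_k-a_ja_k')$$
is positive at $t_0$.

Take $U$ so small that $|\arg a_j|<\pi/4$ and that, for $j<k$, $\operatorname{Im}(a_j/a_k)$ has the sign of $\operatorname{Im}t$. Let $U_+$ and $U_-$ be the open upper and lower half discs. Define
$$\Gamma_j(t)=\{s:a_j(t)^2s\le0\},\qquad \Omega^j=\bigcap_{k\ne j}\Omega_{a_k},\qquad \Omega=\bigcap_k\Omega_{a_k}.$$
The positive $s$-axis lies in $\Omega$ for all $t\in U$. For $t\in U_\pm$ the rays $\Gamma_j$ are distinct, so the cones $\Omega^j$ cover all directions. Starting from the positive axis, one meets $\Gamma_1,\dots,\Gamma_m$ in this order by turning *counterclockwise if $t\in U_+$, and clockwise if $t\in U_-$*.

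**Step 1. The symbols $P_j$ do not vanish.** Localize along a sequence going to infinity in $\Omega^j$. For $k\neq j$, the symbol $L_k$ is elliptic of exponent $1/2$, so it has a left inverse $Y_k$ by prop. 17. Then (5) gives
$$\Big(Q_j+\sum_{k\ne j}Q_k\circ Y_k\circ L_j\Big)\circ P_j=1\quad\text{in }\mathcal A .$$
By th. 18, $\log|P_j|=O(|s|^\rho)$ at infinity in $\Omega^j$. This holds over the whole disc $U$, real times included.

We may therefore define, with ordinary products and quotients,
$$F_j=\frac{P_j}{\prod_{k\ne j}L_k},\qquad G_j=s\,\partial_s\log F_j,\qquad F=\frac{L_j\circ P_j}{L_1\cdots L_m}.$$
The first two are holomorphic at infinity in $\Omega^j$, and $G_j=O(|s|^\rho)$. The third is holomorphic at infinity in $\Omega$, and does not depend on $j$, by (5).

**Step 2. Growth at non-real times.** In this step and the next, $t$ lies in $U_+\cup U_-$. Suppose that $\log|P_j|=O(|s|^\gamma)$ at infinity in $\Omega^j$ for all $j$, with $1/2\le\gamma\le\rho$. By (15), at infinity in $\Omega$,
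$$F/F_j=\exp\big(\partial_s\log L_j\;\partial_t\log P_j+O(|s|^{3\gamma-2}+|s|^{-c})\big).\tag{16}$$
So $\log|F_j/F_k|$, and hence $G_j-G_k$, are $O(|s|^{2\gamma-1})$.

Apply lemma 20 with $\nu=\max(2\gamma-1,1/4)$, and integrate along rays. We get $\log|F_j|=O(|s|^\nu)$. Thus $\gamma$ can be replaced by $\max(2\gamma-1,1/2)$. Starting from $\gamma=\rho<1$, we reach $\gamma=1/2$ after finitely many steps. One more application gives
$$\log|P_j|=\sum_{k\ne j}\operatorname{Re}\sqrt{a_k^2s}+O(|s|^{1/4}).$$

Choose locally a branch of $\sqrt s$, and define signs $\sigma_k=\pm1$ by $\sqrt{a_k^2s}=\sigma_ka_k\sqrt s$. Then
$$\partial_s\log L_j=\frac{\sigma_ja_j}{2\sqrt s}+O(|s|^{-3/4}),\qquad \partial_t\log P_j=\sqrt s\sum_{k\ne j}\sigma_ka_k'+O(|s|^{1/4}).$$
Formula (16) becomes
$$F/F_j=\exp\Big(\tfrac12\,\sigma_ja_j\sum_{k\ne j}\sigma_ka_k'+O(|s|^{-c})\Big).\tag{17}$$
The main term is locally independent of $s$. So $G_j-G_k=O(|s|^{-c})$, and lemma 20 gives
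$$G_j(t,s)=\mu(t)+O(|s|^{-c}).\tag{18}$$
The function $\mu$ is holomorphic on $U_+\cup U_-$, being a locally uniform limit. The implied constant may blow up near the real axis, but the exponent $c$ is fixed.

**Step 3. One turn around infinity.** Fix $t\in U_\pm$. Go once around a large circle, from a point $s_0>0$, in the direction that meets $\Gamma_1,\dots,\Gamma_m$ in order. Choose points $s_1,\dots,s_{m-1}$ of fixed arguments, and $s_m=s_0$, so that the arc from $s_{j-1}$ to $s_j$ crosses $\Gamma_j$ and meets no other ray. This arc lies in $\Omega^j$.

Integrating $G_j\,ds/s$ along the arcs and using (18), we obtain, as the radius tends to infinity,
$$\prod_{j=1}^m\frac{F_j(s_j)}{F_j(s_{j-1})}\longrightarrow e^{\pm2\pi i\mu(t)} .$$

We compute the same product with (17), continuing $\sqrt s$ along the circle. On the $j$-th arc, $\sigma_k=-1$ for $k<j$ and $\sigma_k=1$ for $k>j$, while $\sigma_j$ changes from $1$ to $-1$. Hence
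$$\frac{F_j(s_j)}{F_j(s_{j-1})}=\frac{F(s_j)}{F(s_{j-1})}\,\exp\Big(a_j\sum_{k>j}a_k'-a_j\sum_{k<j}a_k'+o(1)\Big).$$
In the product the values of $F$ cancel, and the exponents add up to $-w$. Therefore
$$e^{2\pi i\mu}=e^{-w}\ \text{ on }U_+,\qquad e^{2\pi i\mu}=e^{w}\ \text{ on }U_- .\tag{19}$$

**Step 4. Crossing the real axis.** By (19), $\mu$ coincides on $U_+$ with $\mu_+=N+iw/(2\pi)$, for some integer $N$. The function $\mu_+$ is holomorphic on all of $U$. For large real $s>0$, put
$$H_s(t)=G_1(t,s)-\mu_+(t).$$
By step 1, $H_s$ is holomorphic and $O(s)$ on every compact subset of $U$. By (18), it is $O(s^{-c})$ on every compact subset of $U_+$.

Let $d$ be a quarter of the radius of $U$. Apply Hadamard's three circles theorem with centre $t_0+id$ and radii $d-\delta$, $d+\delta$ and $2d$. On the middle disc,
$$|H_s|\le C_\delta\,s^{-c(1-\vartheta)+\vartheta},\qquad \vartheta=\log\frac{d+\delta}{d-\delta}\Big/\log\frac{2d}{d-\delta}.$$
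For small $\delta>0$ the exponent is negative, so $H_s\to0$ on that disc.

The middle disc meets $U_-$ in a nonempty open set, on which $\mu=\mu_+$. By (19), $e^{w}=e^{-w}$ there, and hence on $U$. This is impossible, since $w(t_0)>0$. ∎

*Remark 21.* — For the uniformly moving heater, the proof shows that flatness would force $\sinh w=0$, whereas (8) is a Bézout identity because $\sinh w\neq0$. The same constant thus provides the controls and excludes flat outputs.

## Conclusion

For the time-varying heat equation, a Bézout identity does not imply flatness, even on a small time interval. Nor does the module always split into a free part and a torsion part: for uniform motion it is a nonzero projective module with no nonzero free summand. What motion planning uses in this example is stable freeness, which suggests that flatness up to dummy inputs is a more robust notion for PDE systems.

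Our obstruction concerns linear differential operators with analytic coefficients and symbols of growth order less than 1. It does not address coefficients that are only Gevrey, or operators that are nonlocal in time. We have proved the Bézout identity for uniform motion only, and it would be interesting to know which other analytic paths admit one.
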